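# Improved estimates of the optimal value for homogeneous polynomial optimization of degree at least four over co-centered ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the maximization of a multi-linear function of fixed order $d$, where each variable has dimension at most $n$ and lies in a bounded intersection of at most $m$ co-centered ellipsoids. He, Li and Zhang obtained the approximation ratio $\Omega(n^{-(d-2)/2}\log^{-(d-1)}m)$ for this model. We show that for every $d\ge4$ one semidefinite program of polynomial size estimates the optimal value with ratio $\Omega(n^{-\gamma_d}(\log n\log m)^{-(d-1)})$, where
$$\gamma_d=\frac{5d-8}{12}-\frac{1}{3\cdot2^{d-1}}<\frac{d-2}{2}.$$
The same ratio holds for the maximum of a homogeneous polynomial of odd degree $d\ge5$, and for its range (maximum minus minimum) in even degree $d\ge4$. These results concern values and do not produce a feasible solution of matching quality. For feasible solutions we give, for every $d\ge3$, a randomized algorithm that keeps the original power of $n$ and replaces $\log^{d-1}m$ by $\log m$.

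**Keywords** Multi-linear form · Polynomial optimization · Semidefinite relaxation · Approximation algorithm

**Mathematics Subject Classification** 15A69 · 90C22 · 90C26 · 90C59

## 1 Introduction

Many problems in optimization ask for the largest value of a homogeneous polynomial over an intersection of ellipsoids with a common center. A single ellipsoid leads to the spectral norm of a tensor and to best rank-one approximation. The constraints $x_i^2\le1$ describe the hypercube, where a multi-linear function measures the advantage of an assignment for a system of parity equations. Every symmetric polytope is a feasible set of this kind. Applications in signal processing, imaging and investment are collected in He, Li and Zhang [8].

The sum of squares (SOS) method of Lasserre [16] and Parrilo [18] bounds such a maximum by a hierarchy of semidefinite programs (SDP). Each fixed level has polynomial size, so the basic question is how much a fixed level can lose. For a quadratic objective and $m$ ellipsoids, Nemirovski, Roos and Terlaky [17] showed that the first level loses a factor $O(\log m)$.

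For degree $d\ge3$ the problem is NP-hard even on the sphere. He, Li and Zhang [8] obtained the ratio $\Omega(n^{-(d-2)/2})$ on the sphere, and $\Omega(n^{-(d-2)/2}\log^{-(d-1)}m)$ for $m$ ellipsoids. Logarithmic gains are known for particular feasible sets. Khot and Naor [15] had obtained $\Omega(\sqrt{\log n/n})$ for cubic forms on the hypercube. So [19] reached $\Omega((\log n/n)^{(d-2)/2})$ on the sphere; see also He et al. [7], and Hou and So [10] for $L_p$-balls. SOS relaxations were analyzed by Bhattiprolu et al. [2], Hsieh et al. [11], and Jeronimo, Wu and Xu [14]. In polynomial time, all these bounds have the exponent $(d-2)/2$. Better exponents are known for special objectives, such as nonnegative coefficients [2] and $2\to q$ norms [9].

The aim of this paper is to lower the exponent for an arbitrary objective and arbitrary co-centered ellipsoids. We do so for every $d\ge4$, for the problem of estimating the optimal value.

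## 2 Models, notations, and the organization of the paper

Let
$$F(x^1,\dots,x^d)=\sum a_{i_1\dots i_d}\,x^1_{i_1}\cdots x^d_{i_d},\qquad x^k\in\mathbb R^{n_k},$$
be a multi-linear function with tensor $M=(a_{i_1\dots i_d})\neq0$, and let $f$ be a homogeneous polynomial of degree $d$ on $\mathbb R^n$. With the labels of [8], the models are
$$
\begin{array}{lll}
(B^1_{\max})&\max\ F(x^1,\dots,x^d)&\text{s.t. }(x^k)^{\mathrm T}Q^k_ix^k\le1,\quad k\le d,\ i\le m_k;\\[2pt]
(B^2_{\max})&\max\ f(x)&\text{s.t. }x^{\mathrm T}Q_ix\le1,\quad i\le m.
\end{array}
$$
The constraint matrices are positive semidefinite, and those of each variable have a positive definite sum. Optimal values are written $v(\cdot)$, and $(B^2_{\min})$ is the corresponding minimization problem. For $(B^1_{\max})$ we put $v=v(B^1_{\max})$, $n=\max_k n_k$ and $m=\max_k m_k$. Enlarging these bounds if necessary, we take $n,m\ge3$.

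The degree $d$ is a constant. The symbols $\Omega$ and $\lesssim$ hide factors that depend only on $d$.

**Table 1** Organization of the paper and the results

| Section | Model | Output | Ratio |
|---|---|---|---|
| 4.1 | $(B^1_{\max})$, $d\ge4$ | estimate of the value | $\Omega\big(n^{-\gamma_d}(\log n\log m)^{-(d-1)}\big)$ |
| 4.2 | $(B^2_{\max})$, $d\ge4$ | estimate of the value (odd $d$) or range (even $d$) | the same |
| 5 | $(B^1_{\max})$, $d\ge3$ | feasible solution | $\Omega\big((n_1\cdots n_{d-2})^{-1/2}/\log m\big)$ |
| 5 | $(B^2_{\max})$, $d\ge3$ | feasible solution | $\Omega\big(n^{-(d-2)/2}/\log m\big)$, relative for even $d$ |

The first exponents are $\gamma_4=23/24$, $\gamma_5=67/48$ and $\gamma_6=175/96$, against $1$, $3/2$ and $2$ in [8]. The gain in the exponent exceeds $(d-4)/12$. We know of no earlier improvement of the exponent for these models. The comparison is for variables of equal dimension, since our estimate is stated in terms of the largest one. Section 3 develops the tools.

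We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|A\|_p$ for the $\ell_p$ (quasi-)norm of the singular values of $A$. Put $\|x\|_{(k)}=\max_i(x^{\mathrm T}Q_i^kx)^{1/2}$, so that
$$|F(x^1,\dots,x^d)|\le v\prod_k\|x^k\|_{(k)}.$$
A matrix $\Sigma\succeq0$ is *admissible* for the $k$-th variable if $\operatorname{tr}(Q_i^k\Sigma)\le1$ for all $i$. Finally, $\mathcal Q_k$ is the set of positive definite convex combinations of $Q^k_1,\dots,Q^k_{m_k}$.

## 3 Multi-linear functions of random vectors and of matrices

In this section $d\ge2$. The goal is Proposition 2, which bounds $F$ when its scalar variables are replaced by matrices.

### 3.1 Gaussian estimates

The first lemma restates Lemma 2 of [8].

**Lemma 1** *There is $P_k\in\mathcal Q_k$, computable by an SDP, such that $U_k=(n_kP_k)^{-1}$ is admissible.*

Let $z$ be a vector of polynomials of degree at most $e\le d$ in Gaussian variables, with $\mathsf E[zz^{\mathrm T}]$ admissible. Gaussian hypercontractivity [13, Chapter 5] and Minkowski's inequality give $\mathsf E(z^{\mathrm T}Q_i^kz)^{p/2}\le(p-1)^{ep/2}$ for $p\ge2$. Summing over $i$ with $p=d\log m$, we obtain
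$$\big(\mathsf E\|z\|_{(k)}^d\big)^{1/d}\lesssim\log^{e/2}m.\tag{1}$$

**Lemma 2** *There is a constant $C_d$ such that $\omega=C_d\,v\log^{d-1}m$ has the following property. Let $\Sigma_1,\dots,\Sigma_d$ be admissible, and let $g^l\sim\mathcal N(0,\Sigma_l)$ be independent. Fix $k$, and put*
$$\xi=F(g^1,\dots,g^{k-1},\cdot\,,g^{k+1},\dots,g^d),\qquad B=\mathsf E[\xi\xi^{\mathrm T}].$$
*Then* (i) $\operatorname{tr}(BQ^{-1})\le\omega^2$ *for some $Q\in\mathcal Q_k$, and* (ii) $\|\Sigma_k^{1/2}B^{1/2}\|_1\le\omega$.

*Proof* For $\epsilon\ge0$ let $c_\epsilon=\inf_{Q\in\mathcal Q_k}\operatorname{tr}((B+\epsilon I)Q^{-1})$. If $\epsilon>0$, the infimum is attained at some $Q$. Differentiating in the direction $Q_i^k-Q$ gives
$$\operatorname{tr}\big(Q^{-1}(B+\epsilon I)Q^{-1}Q_i^k\big)\le c_\epsilon.$$
Hence $z=Q^{-1}\xi/\sqrt{c_\epsilon}$ has an admissible second moment. By Hölder's inequality and (1),
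$$\frac{c_0}{\sqrt{c_\epsilon}}\le\mathsf E[\xi^{\mathrm T}z]\le v\,\mathsf E\Big[\|z\|_{(k)}\prod_{l\ne k}\|g^l\|_{(l)}\Big]\lesssim v\log^{d-1}m.$$
As $\epsilon\to0$ we have $c_\epsilon\to c_0$. So $c_0<\omega^2$ for a suitable $C_d$, which proves (i). For that $Q$,
$$\|\Sigma_k^{1/2}B^{1/2}\|_1\le\|\Sigma_k^{1/2}Q^{1/2}\|\,\|Q^{-1/2}B^{1/2}\|\le\omega.\qquad\square$$

### 3.2 A multiplicative tensor norm

For a positive semidefinite matrix $\rho$ on a product $\mathcal H_1\otimes\cdots\otimes\mathcal H_d$ of finite-dimensional complex spaces, define
$$\nu(\rho)=\max\big\{|\operatorname{tr}\rho(A_1\otimes\cdots\otimes A_d)|:\ \|A_l\|\le1\big\}.$$
In a tensor product of such matrices, we group together all copies of $\mathcal H_l$, so that there are still $d$ groups. Permuting the row and column indices within each group does not change $\nu$. Therefore, if $r$ lists the entries of $\rho^{\mathrm T}$ as a vector, then for every $\sigma\succeq0$,
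$$\nu(\sigma\otimes rr^*)=\nu(\sigma\otimes\rho\otimes\rho)=\nu(\sigma\otimes\rho\otimes\rho^{\mathrm T}).\tag{2}$$

**Proposition 1** *For every $N\ge1$, $\nu(\rho^{\otimes N})=\nu(\rho)^N$.*

Only the rank-one case is used later. That case, the multiplicativity of the injective norm on conjugate pairs, is the subject of the recent preprint [5], and we claim no novelty for it. A proof is included to keep the paper self-contained.

We use standard properties of the von Neumann entropy $H$, mutual information $I$ and relative entropy $D$; see [20]. A *state* is a positive semidefinite matrix of trace one. We also need two published results.

- **Continuity** (Alicki and Fannes [1]). The conditional entropy $H(Z|E)$ is uniformly continuous in the trace norm, with a modulus depending only on the dimension of $Z$.
- **The substate theorem** of Jain, Radhakrishnan and Sen (see [12]), combined with Uhlmann's theorem. For every $\delta>0$ there is $C_\delta$ with the following property. Let $a$ be a matrix with $\|a\|=1$ and at least as many columns as rows, and let $\pi$ be a state with $D(aa^*\|\pi)\le\Delta$. Then some $a'$ with $\|a'\|=1$ and $\|a-a'\|\le\delta$ satisfies $a'a'^*\preceq e^{C_\delta(\Delta+1)}\pi$.

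By padding with zeros, assume $\mathcal H_l=\mathbb C^h$. Fix positive semidefinite matrices $E_1,\dots,E_J$ that sum to $I$ and span all $h\times h$ matrices. Consider a state $\sigma$ on $N$ sites, each a copy of $\mathbb C^h$. Measuring the sites in a set $T$ gives the outcome $y\in\{1,\dots,J\}^T$ with probability $p^y=\operatorname{tr}(\sigma E_y)$, where $E_y=\bigotimes_{i\in T}E_{y_i}$. Write $\sigma_S^y$ for the conditional state on a set $S$ disjoint from $T$, and put $\pi^y=\bigotimes_{i\in S}\sigma^y_{\{i\}}$.

The next lemma is a variant of the conditioning argument of Brandão and Harrow [3].

**Lemma 3** *For every $\epsilon>0$ there is $\theta>0$ such that the following holds for all large $N$. Given states $\sigma_1,\dots,\sigma_d$ on $N$ sites, there are disjoint sets $S,T$ with $s=|S|\ge\theta N$, $|T|\le\epsilon s$, and*
$$\sum_{l=1}^d\sum_yp_l^y\,D(\sigma^y_{l,S}\,\|\,\pi_l^y)\le\epsilon s.$$

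*Proof* Let $Z_i$ denote site $i$, and $Y_i$ the outcome of measuring it. In this proof, $\mathsf E$ means summing over $l$ and averaging over uniformly random disjoint sets and sites.

The function $c(u)=\mathsf E\,H(Y_i|Y_T)$, with $|T|=u$, is non-increasing and takes values in $[0,d\log J]$. Fix a large integer $b$, and let $u_0=\lfloor N/(3b^{2b})\rfloor$. Some $u=u_0b^{2j}$ with $0\le j<b$ satisfies
$$c(u)-c(b^2u)\le(d\log J)/b.$$
Take disjoint sets $T,S,T'$ of sizes $u$, $s=bu$ and $w=b^2u$.

The mutual information between a classical variable and $Z_{S\cup T}$ is at most $(s+u)\log h$. The chain rule and subadditivity therefore give
$$w\,c(w)\le\mathsf E\,H(Y_{T'})\le w\,\mathsf E\,H(Y_i|Z_{S\cup T})+2ds\log h.$$
By data processing,
$$\mathsf E\,I(Y_i:Z_S|Y_T)\le c(u)-\mathsf E\,H(Y_i|Z_{S\cup T})\le\frac{d(\log J+2\log h)}{b}.\tag{3}$$

Now consider any state on $Z_iZ_S$. By Pinsker's inequality and the spanning property of $E_1,\dots,E_J$, its trace distance from the product of its marginals is at most $C\sqrt{I(Y_i:Z_S)}$, where $C$ depends only on the measurement. By continuity, $I(Z_i:Z_S)$ tends to zero with $I(Y_i:Z_S)$, uniformly in $S$. It is also at most $2\log h$. Apply this to the conditional states. Then (3) and Markov's inequality show that $\mathsf E\,I(Z_i:Z_S|Y_T)\le\epsilon$ for some $b\ge1/\epsilon$ independent of $N$.

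Finally, order $S$ randomly as $i_1,\dots,i_s$. Then
$$\sum_yp^yD(\sigma_S^y\|\pi^y)=\sum_{j=1}^sI(Z_{i_j}:Z_{i_1}\cdots Z_{i_{j-1}}|Y_T).$$
By data processing, each term on the right is at most $\epsilon$ after applying $\mathsf E$. Some choice of $S,T$ is no worse than the average, and we may take $\theta=b^{-2b}/6$. $\square$

*Proof of Proposition 1* Assume $\rho\ne0$. The sequence $\nu_N=\nu(\rho^{\otimes N})$ is supermultiplicative and at most $\|\rho\|^N$. So $L=\lim\nu_N^{1/N}$ exists, and $\nu_1^N\le\nu_N\le L^N$. It suffices to show $L\le\nu_1$.

Let $A_1,\dots,A_d$, each of norm one, attain $\nu_N$. Put $\delta=1/(4d)$, take $\epsilon\le\delta^4$, and apply Lemma 3 to $\sigma_l=A_lA_l^*$. For an $h^N\times h^N$ matrix $A$, let $[A]$ be its rearrangement whose rows are indexed by the row indices of $A$ at the sites in $S$.

Fix $l$. The matrix $B^y=E_y^{1/2}A_l$ satisfies $[B^y][B^y]^*=p_l^y\sigma^y_{l,S}$. The outcomes with $D(\sigma^y_{l,S}\|\pi_l^y)>\sqrt\epsilon\,s$ have total probability at most $\sqrt\epsilon$; for these put $\tilde B^y=0$. For the others, the substate theorem gives $\tilde B^y$ with
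$$\|\tilde B^y\|^2=p_l^y,\qquad\|B^y-\tilde B^y\|^2\le\delta^2p_l^y,\qquad[\tilde B^y][\tilde B^y]^*\preceq\kappa\pi_l^y,$$
where $\kappa=e^{C_\delta(\sqrt\epsilon s+1)}$.

Put $\tilde A_l=\sum_yE_y^{1/2}\tilde B^y$. The map $(B^y)_y\mapsto\sum_yE_y^{1/2}B^y$ is a contraction. Hence $\|\tilde A_l\|\le1$ and $\|A_l-\tilde A_l\|\le\sqrt2\,\delta\le1/(2d)$. Replacing the $A_l$ one at a time gives
$$\Big|\operatorname{tr}\rho^{\otimes N}\bigotimes_l\tilde A_l\Big|\ge\nu_N/2.\tag{4}$$

Expand this trace into at most $J^{d\epsilon s}$ terms. In one term, let $a_l$ be the matrix $[E_y^{1/2}\tilde B^y]$ chosen from $\tilde A_l$, and let $\pi_l$ be its product state. Since $E_y\preceq I$ acts outside $S$, we have $\|a_l\|\le1$ and $a_la_l^*\preceq\kappa\pi_l$. With inverses taken on the support,
$$\|a_l^*\pi_l^{-1/2}a_l\|^2=\operatorname{tr}\big(a_la_l^*\,\pi_l^{-1/2}a_la_l^*\pi_l^{-1/2}\big)\le\kappa.$$

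Put $a=\bigotimes a_l$, $\pi=\bigotimes\pi_l$ and $\rho_S=\rho^{\otimes s}$, and let $r$ list the entries of $(\rho^{\otimes(N-s)})^{\mathrm T}$. The term equals
$$\operatorname{tr}\big(\rho_S\,a(I\otimes r)\big)=\operatorname{tr}\big(\rho_S^{1/2}\pi^{1/4}\cdot\pi^{-1/4}a(\rho_S^{1/2}\otimes r)\big).$$
By the Cauchy–Schwarz inequality, its squared modulus is at most
$$\operatorname{tr}(\rho_S\pi^{1/2})\cdot\operatorname{tr}\big((\rho_S\otimes rr^*)\,a^*\pi^{-1/2}a\big)\le\nu_1^s\cdot\kappa^{d/2}\nu_{2N-s}.$$
For the first factor we used that $\pi$ is a product over sites, and that the square root of a state has norm one. For the second we used (2).

Together with (4), this gives
$$\nu_N^2\le4J^{2d\epsilon s}\kappa^{d/2}\nu_1^sL^{2N-s}.$$
Divide by $L^{2N-s}$, take $s$-th roots, and let $N\to\infty$. Since $s\ge\theta N$, we obtain $L\le\nu_1J^{2d\epsilon}e^{dC_\delta\sqrt\epsilon/2}$. Now let $\epsilon\to0$. $\square$

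### 3.3 Multi-linear functions of matrices

**Proposition 2** *For each $k$, let $X_1^k,\dots,X_{n_k}^k$ be Hermitian matrices with $\sum_{a,b}(Q_i^k)_{ab}X_a^kX_b^k\preceq I$ for all $i$. Then $W=\sum a_{i_1\dots i_d}X^1_{i_1}\otimes\cdots\otimes X^d_{i_d}$ satisfies*
$$\|W\|_\infty\lesssim v\,n^{(d-2)/4}\log^dn\,\log^{d-1}m.$$

For hypercubes, the supremum of $\|W\|_\infty/v$ is the Bell violation studied by Briët and Vidick [4].

*Proof* Let $\psi$ be a unit eigenvector of $W$ with eigenvalue $\pm\|W\|_\infty$. Put $\rho=\psi\psi^*$, and let $A_1,\dots,A_d$ attain $\nu(\rho)$. Then
$$\|W\|_\infty\,\nu(\rho)=\Big|\sum a_{i_1\dots i_d}\,\psi^*\big(A_1X^1_{i_1}\otimes\cdots\otimes A_dX^d_{i_d}\big)\psi\Big|.\tag{5}$$

Define the real symmetric matrix $\Sigma_k$ by $u^{\mathrm T}\Sigma_ku=\|A_k\sum_au_aX_a^k\|^2$. It is admissible, because
$$\operatorname{tr}(Q_i^k\Sigma_k)=\operatorname{tr}\Big(A_k^*A_k\sum_{a,b}(Q^k_i)_{ab}X_a^kX_b^k\Big)\le1.$$
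We can write $A_k\sum_au_aX_a^k=\phi_k(\Sigma_k^{1/2}u)$, where $\phi_k$ is real-linear and $\|\phi_k(u)\|\le\|u\|$. So the sum in (5) is the entrywise pairing of the tensors of
$$F'(u^1,\dots,u^d)=F(\Sigma_1^{1/2}u^1,\dots,\Sigma_d^{1/2}u^d)\quad\text{and}\quad F''(u^1,\dots,u^d)=\psi^*\Big(\bigotimes_k\phi_k(u^k)\Big)\psi.$$

In $\mathbb R^{n_k}$, use the basis of left singular vectors of the $k$-th unfolding of $F'$, in decreasing order of singular value. By Lemma 2(ii), the $i$-th slice has norm at most $\omega/i$. Divide each index range into intervals $[r,2r)$ with $r=1,2,4,\dots$. This cuts the tensors into at most $(1+\log_2n)^d$ blocks. The block of $F'$ with parameters $r_1,\dots,r_d$ has norm at most $\omega/\sqrt{\max_kr_k}$.

For the same block of $F''$, put
$$\Theta_k=\sum_{i\in[r_k,2r_k)}\operatorname{vec}\phi_k(e_i)\,(\operatorname{vec}\phi_k(e_i))^*.$$
This matrix has rank at most $r_k$. Its eigenvalues are at most $2$, because the complex-linear extension of $\phi_k$ has norm at most $\sqrt2$. By (2) and Proposition 1, the squared norm of the block is
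$$\operatorname{tr}\Big((\rho\otimes\rho^{\mathrm T})\bigotimes_k\Theta_k\Big)\le\nu(\rho)^2\prod_k2\sqrt{r_k}.$$
Each block therefore contributes at most $2^{d/2}n^{(d-2)/4}\omega\,\nu(\rho)$ to (5). Sum over the blocks and divide by $\nu(\rho)$. $\square$

## 4 Optimal values with quadratic constraints

### 4.1 Multi-linear function optimization

Let $d\ge4$ and $q=2^{d-2}$. Denote by $\mathcal P_t$ the real polynomials of degree at most $t$ in each of $x^1,\dots,x^d$. We relax $(B^1_{\max})$ to the following problem over linear functionals $\mathcal L$ on $\mathcal P_{2q+2}$:
$$
\begin{array}{lll}
(R)&\max&\mathcal L(F)\\
&\text{s.t.}&\mathcal L(1)=1,\qquad\mathcal L(p^2)\ge0\quad(p\in\mathcal P_{q+1}),\\
&&\mathcal L\big(p^2(1-(x^k)^{\mathrm T}Q_i^kx^k)\big)\ge0\quad(p\in\mathcal P_{q+1},\ \deg_{x^k}p\le q,\ \text{all }k,i).
\end{array}
$$
This is an SDP of polynomial size. Its feasible set is bounded, and the uniform distribution on a small cube is strictly feasible. The corresponding inner and outer radii have polynomial encoding length, so $v(R)$ can be computed within a factor of two in deterministic polynomial time. Evaluation at a feasible point shows that $v\le v(R)$.

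To bound $v(R)$ from above, we eliminate the variables one after another by the Cauchy–Schwarz inequality, in the manner of Gowers [6]. Each step keeps only one group of singular values. A large group reduces the norm of the coefficient tensor, while a small group makes the step inexpensive. One potential function accounts for both effects. At the end the variables are decoupled, and Proposition 2 applies.

**Normalization.** Let $\mathcal L$ be optimal, put $\lambda=\mathcal L(F)>0$, and scale $F$ so that $\omega=1$. Both $(B^1_{\max})$ and $(R)$ are invariant under a linear change of coordinates in each variable.

The matrix $\Xi_k=\mathcal L(x^k(x^k)^{\mathrm T})$ is admissible. For $k<d$, choose coordinates in which the admissible matrix $(U_k+\Xi_k)/2$ is the identity. Then $\Xi_k\preceq2I$ and $I\preceq2nP_k$. Next apply Lemma 2(i) with $k=d$ and $\Sigma_1=\dots=\Sigma_{d-1}=I$, and choose coordinates for $x^d$ in which $Q=I$. Then $\|M\|\le1$.

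For $1\le t\le q$ put $\Gamma_{k,t}=\mathcal L\big((x^k)^{\otimes t}((x^k)^{\otimes t})^{\mathrm T}\big)$. We claim that
$$\operatorname{tr}\Gamma_{d,t}\le1,\qquad\operatorname{tr}\Gamma_{k,t}\le(2n)^t,\qquad\Gamma_{k,t}\preceq2(2n)^{t-1}I\qquad(k<d).\tag{6}$$
Indeed, for $p\in\mathcal P_q$ the constraints give $\mathcal L(p^2\|x^d\|^2)\le\mathcal L(p^2)$ and $\mathcal L(p^2\|x^k\|^2)\le2n\mathcal L(p^2)$. Iterating proves the trace bounds. For the last bound, write $x=x^k$ and $a^{\mathrm T}x^{\otimes t}=(x^{\otimes(t-1)})^{\mathrm T}Ax$, with $\|A\|=\|a\|$. By Lagrange's identity, $\|x\|^{2t-2}\|Ax\|^2-(a^{\mathrm T}x^{\otimes t})^2$ is SOS. Since $\mathcal L(\|Ax\|^2)\le2\|a\|^2$, the claim follows.

Let $\mathcal L_k$ be the restriction of $\mathcal L$ to polynomials in $x^k$. We also apply it with the other variables treated as coefficients, and it then maps SOS polynomials to SOS polynomials. The *decoupled* functional is $\bar{\mathcal L}=\mathcal L_1\mathcal L_2\cdots\mathcal L_d$.

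**Elimination.** We construct SOS polynomials
$$R_j=\big\langle M_j,\ (x^{j+1})^{\otimes2^j}\otimes\cdots\otimes(x^d)^{\otimes2^j}\big\rangle,\qquad j=1,\dots,d-2,$$
and follow the potential $\Phi_j=\mathcal L(R_j)^3/\|M_j\|^2$.

For the first step write $F=(x^1)^{\mathrm T}\xi$, where $\xi=M(x^2\otimes\cdots\otimes x^d)$ and $M$ is viewed as a matrix with $n_1$ rows. Put $V=\bar{\mathcal L}(\xi\xi^{\mathrm T})$. Lemma 2(ii), with covariances $I,\Xi_2,\dots,\Xi_d$, gives $\operatorname{tr}V^{1/2}\le1$. Define
$$G=(I+nMM^{\mathrm T}+nV^{1/2})^{-1},\qquad R_1=\xi^{\mathrm T}G\xi,\qquad M_1=M^{\mathrm T}GM.$$
Then
$$\lambda^2\le6n\,\mathcal L(R_1),\qquad\|M_1\|^2\le1/n,\qquad\bar{\mathcal L}(R_1)\le1/n.\tag{7}$$
The first inequality follows from Cauchy–Schwarz, since $\mathcal L((x^1)^{\mathrm T}G^{-1}x^1)\le2\operatorname{tr}G^{-1}\le6n$. The second holds because $M_1$ has rank at most $n$ and $0\preceq M_1\preceq I/n$. The third follows from $\bar{\mathcal L}(R_1)=\operatorname{tr}(GV)$ and $V^{1/4}GV^{1/4}\preceq I/n$.

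**Lemma 4** *There are SOS polynomials $R_2,\dots,R_{d-2}$ of the above form such that every $\mathcal L_j(R_{j-1}^2)-R_j$ is SOS, and*
$$\lambda^3\lesssim n^{d-1-1/(2q)}\log^3n\cdot\bar{\mathcal L}(R_{d-2}^2)^{1/(2q)}.$$

*Proof* Let $2\le j\le d-2$ and $t=2^{j-1}$. Write $R_{j-1}=y^{\mathrm T}M_{j-1}z$, where $y=(x^j)^{\otimes t}$ and $z$ is the tensor product of the remaining factors. Put $\Gamma=\Gamma_{j,t}$, and take a singular value decomposition
$$\Gamma^{1/2}M_{j-1}=\sum_is_iu_iw_i^{\mathrm T},\qquad s_1\ge s_2\ge\cdots.$$
By (6), $\sum_is_i\le(2n)^{t/2}\|M_{j-1}\|$.

Let $\hat y=\Gamma^{-1/2}y$, using the pseudo-inverse. Then $\mathcal L(\hat y\hat y^{\mathrm T})\preceq I$ and $\mathcal L(\|y-\Gamma^{1/2}\hat y\|^2)=0$. By Cauchy–Schwarz,
$$\mathcal L(R_{j-1})=\sum_is_i\,\mathcal L\big((u_i^{\mathrm T}\hat y)(w_i^{\mathrm T}z)\big)\le\sum_is_i\,\mathcal L\big((w_i^{\mathrm T}z)^2\big)^{1/2}.$$
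The indices split into at most $1+t\log_2n$ intervals $[r,2r)$. Choose the interval that contributes most to the last sum, and put
$$R_j=\sum_{i\in[r,2r)}s_i^2(w_i^{\mathrm T}z)^2,\qquad M_j=\sum_{i\in[r,2r)}s_i^2w_iw_i^{\mathrm T}.$$
Since $\mathcal L_j(R_{j-1}^2)=\sum_is_i^2(w_i^{\mathrm T}z)^2$, the required difference is SOS. Moreover,
$$\mathcal L(R_{j-1})^2\lesssim r\log^2n\;\mathcal L(R_j),\qquad\|M_j\|^2\le rs_r^4\le r^{-3}(2n)^{2t}\|M_{j-1}\|^4.$$
In particular $\mathcal L(R_j)>0$, by induction from (7). The parameter $r$ cancels in the potential:
$$\Phi_{j-1}^2\lesssim n^{2^j}\log^6n\cdot\Phi_j.$$
By (7), $\lambda^3\lesssim n\Phi_1^{1/2}$. Taking $2^j$-th roots above and combining the $d-3$ steps, we obtain
$$\lambda^3\lesssim n^{d-2}\log^3n\cdot\Phi_{d-2}^{1/q}.\tag{8}$$

Two variables remain. Write $R_{d-2}=y^{\mathrm T}M_{d-2}z$ with $y=(x^{d-1})^{\otimes q}$ and $z=(x^d)^{\otimes q}$, and put
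$$B=\Gamma_{d-1,q}^{1/2}\,M_{d-2}\,\Gamma_{d,q}^{1/2}.$$
Then $\|B\|^2=\bar{\mathcal L}(R_{d-2}^2)$. Normalizing both $y$ and $z$ as above shows that $\mathcal L(R_{d-2})\le\|B\|_1$. Hölder's inequality for sequences gives $\|B\|_1^3\le\|B\|\,\|B\|_{4/5}^2$. Hölder's inequality for matrix products, which holds for all positive exponents, and (6) give
$$\|B\|_{4/5}^2\le\|\Gamma_{d-1,q}^{1/2}\|_4^2\,\|M_{d-2}\|^2\,\|\Gamma_{d,q}^{1/2}\|^2\lesssim n^{q-1/2}\|M_{d-2}\|^2.$$
Thus $\Phi_{d-2}\lesssim n^{q-1/2}\bar{\mathcal L}(R_{d-2}^2)^{1/2}$. Substitute this in (8). $\square$

It remains to estimate the decoupled quantity.

**Lemma 5** $\ \bar{\mathcal L}(R_{d-2}^2)^{1/(2q)}\lesssim n^{(d-4)/4}\log^{d-1}n$.

*Proof* Put $S_1=R_1$ and $S_j=\mathcal L_j(S_{j-1})$. Each $S_j$ is SOS and quadratic in each of $x^{j+1},\dots,x^d$. We first show that for $1\le j\le d-2$ there is $\Lambda_j\lesssim n^{(d-j-2)/4}\log^{d-1}n$ such that
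$$\bar{\mathcal L}(p^2S_j)\le\Lambda_j^2\,\bar{\mathcal L}(p^2)\tag{9}$$
for all $p\in\mathcal P_{q-1}$ in the variables $x^{j+1},\dots,x^d$.

Let $\mathcal H_k$ be the space of polynomials in $x^k$ of degree at most $q$, with inner product $\mathcal L(pp')$, modulo null vectors. Define symmetric operators by $\langle p',X_a^kp\rangle=\mathcal L(p'x^k_ap)$. They are well defined by Cauchy–Schwarz on $\mathcal P_{q+1}$. The vector $X_a^kp$ is the orthogonal projection of $x_a^kp$ onto $\mathcal H_k$. Hence
$$\sum_{a,b}(Q_i^k)_{ab}\langle X_a^kp,X_b^kp\rangle\le\mathcal L\big(p^2(x^k)^{\mathrm T}Q_i^kx^k\big)\le\mathcal L(p^2),$$
so these operators satisfy the hypothesis of Proposition 2. On polynomials of degree at most $q-1$, they act by exact multiplication. The inner product of $\bigotimes_{k>j}\mathcal H_k$ is given by $\bar{\mathcal L}$.

Let $g^1,\dots,g^j$ be independent centered Gaussian vectors with the admissible covariances $I,\Xi_2,\dots,\Xi_j$. The form $F_g=F(g^1,\dots,g^j,x^{j+1},\dots,x^d)$ has order $d-j\ge2$ and optimal value at most $v\prod_l\|g^l\|_{(l)}$. Proposition 2 applied to $F_g$, followed by (1), gives
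$$\mathsf E\,\bar{\mathcal L}(p^2F_g^2)\lesssim v^2\log^jm\,\big(n^{(d-j-2)/4}\log^{d-j}n\,\log^{d-j-1}m\big)^2\,\bar{\mathcal L}(p^2).$$
Since $G\preceq I$, the polynomial $\mathsf E[F_g^2]-S_j=\mathcal L_2\cdots\mathcal L_j(\xi^{\mathrm T}(I-G)\xi)$ is SOS. As $\omega=1$, this proves (9).

Now put $c_1=1$ and $c_{j+1}=c_j^2\Lambda_j^2$. We claim that, for $1\le j\le d-2$,
$$\bar{\mathcal L}(hR_j)\le c_j\,\bar{\mathcal L}(hS_j)\tag{10}$$
for every SOS polynomial $h\in\mathcal P_{2q-2^j}$ in $x^{j+1},\dots,x^d$. This is an equality for $j=1$.

Suppose (10) holds for $j$, and let $h\in\mathcal P_{2q-2^{j+1}}$ be SOS in $x^{j+2},\dots,x^d$. Both $hR_j$ and $hS_j$ are SOS and belong to $\mathcal P_{2q-2^j}\subseteq\mathcal P_{2q-2}$. Using (10) twice and then (9),
$$\bar{\mathcal L}(hR_j^2)\le c_j\bar{\mathcal L}(hR_jS_j)\le c_j^2\bar{\mathcal L}(hS_j^2)\le c_{j+1}\bar{\mathcal L}(hS_j).\tag{11}$$
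If $j<d-2$, the left side is at least $\bar{\mathcal L}(hR_{j+1})$ by Lemma 4, and the right side equals $c_{j+1}\bar{\mathcal L}(hS_{j+1})$. This completes the induction.

For $j=d-2$ and $h=1$, (11) and (7) give $\bar{\mathcal L}(R_{d-2}^2)\le c_{d-1}/n$. Therefore
$$\bar{\mathcal L}(R_{d-2}^2)^{1/(2q)}\le n^{-1/(2q)}\prod_{j=1}^{d-2}\Lambda_j^{2^{-j}}.$$
The lemma follows from the identity
$$\sum_{j=1}^{d-2}2^{-j}\,\frac{d-j-2}{4}=\frac{d-4}{4}+\frac1{2q}.\qquad\square$$

Since $d-1-1/(2q)+(d-4)/4=3\gamma_d$, Lemmas 4 and 5 give $\lambda^3\lesssim n^{3\gamma_d}\log^{d+2}n$. Undoing the scaling $\omega=1$, and using $(d+2)/3\le d-1$, we arrive at the main result.

**Theorem 1** *For every fixed $d\ge4$,*
$$\tau\,v(R)\le v(B^1_{\max})\le v(R),\qquad\text{where }\ \tau=\Omega\big(n^{-\gamma_d}(\log n\log m)^{-(d-1)}\big).$$
*Hence the optimal value of $(B^1_{\max})$ can be estimated with ratio $\Omega(\tau)$ in deterministic polynomial time.*

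The normalization and the elimination belong only to the analysis. The procedure itself is short.

**Algorithm 1**

- *Input: a tensor $M$ of order $d\ge4$ and the matrices $Q_i^k$.*
- *Solve $(R)$ approximately, obtaining $\hat v$ with $v(R)\le\hat v\le2v(R)$.*
- *Output: $\hat v$, which satisfies $\tau\hat v/2\le v(B^1_{\max})\le\hat v$.*

### 4.2 Homogeneous polynomial optimization

Let $F$ be the super-symmetric multi-linear function with $f(x)=F(x,\dots,x)$. Impose the constraints of $(B^2_{\max})$ on each of its variables, and let $(R)$ be the relaxation of the resulting instance of $(B^1_{\max})$.

**Theorem 2** *For every fixed $d\ge4$,*
$$d!\,d^{-d}\,\tau\,v(R)\le\tfrac12\big(v(B^2_{\max})-v(B^2_{\min})\big)\le v(R).$$
*Hence the range of $f$ can be estimated with ratio $\Omega(\tau)$ in deterministic polynomial time. So can $v(B^2_{\max})$, if $d$ is odd or $f$ is nonnegative.*

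*Proof* On the feasible set we have $|f|\le v\le v(R)$, which gives the upper bound. For the lower bound, let $(x^1,\dots,x^d)$ attain $v$, and let $\beta_1,\dots,\beta_d$ be independent uniform signs. The point $x_\beta=\frac1d\sum_k\beta_kx^k$ is feasible by convexity and symmetry. The polarization identity of [8, Lemma 1] gives
$$d!\,d^{-d}\,v=\mathsf E\big[\beta_1\cdots\beta_d\,f(x_\beta)\big]\le\tfrac12\big(v(B^2_{\max})-v(B^2_{\min})\big).$$
Now apply Theorem 1. Finally, $v(B^2_{\min})=-v(B^2_{\max})$ for odd $d$, and $v(B^2_{\min})=0$ for nonnegative $f$. $\square$

## 5 Feasible solutions with quadratic constraints

When a feasible solution is required, we can improve the dependence on $m$. The method adapts the sampling idea of Khot and Naor [15] to the matrices $U_k$ of Lemma 1. Choosing the best of about $m$ samples gains a factor $\sqrt{\log m}$, which offsets the cost of rescaling a sample to be feasible.

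**Algorithm 2**

- *Input: a tensor $M$ of order $d\ge3$ and the matrices $Q_i^k$.*
- *For each $k\le d-2$, draw $\lceil8m\log(4d)\rceil$ independent vectors $g\sim\mathcal N(0,U_k)$, and list the points $g/\|g\|_{(k)}$.*
- *For each choice of one point from every list, solve the remaining bilinear problem with ratio $\Omega(1/\log m)$ and success probability at least $3/4$, by the method of [17] (see [8, Sect. 4.1]).*
- *Output: the best solution found.*

**Theorem 3** *For every fixed $d\ge3$, Algorithm 2 runs in polynomial time. With probability at least $1/2$, it returns a feasible solution of $(B^1_{\max})$ with approximation ratio $\Omega((n_1\cdots n_{d-2})^{-1/2}/\log m)$.*

*Consequently, $(B^2_{\max})$ has a randomized polynomial-time algorithm with ratio $\tau'=\Omega(n^{-(d-2)/2}/\log m)$. For even $d$ this ratio is relative: the output $\hat x$ satisfies*
$$f(\hat x)-v(B^2_{\min})\ge\tau'\big(v(B^2_{\max})-v(B^2_{\min})\big).$$

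*Proof* Fix a vector $\xi$ and a point $x$ with $\|x\|_{(k)}\le1$. Since $x^{\mathrm T}U_k^{-1}x\le n_k$, we have $|\xi^{\mathrm T}x|\le(n_k\,\xi^{\mathrm T}U_k\xi)^{1/2}$.

A sample $g$ satisfies $\xi^{\mathrm T}g\ge(\xi^{\mathrm T}U_k\xi\,\log m)^{1/2}$ with probability at least $1/(4m)$. By Gaussian concentration and a union bound, $\|g\|_{(k)}>C\sqrt{\log m}$ has probability at most $1/(8m)$, for an absolute constant $C$. So, except with probability $1/(4d)$, the $k$-th list contains a point $\hat x$ with
$$\xi^{\mathrm T}\hat x\ge\frac{|\xi^{\mathrm T}x|}{C\sqrt{n_k}}.$$

Starting from an optimal solution, replace $x^1,\dots,x^{d-2}$ in turn. At step $k$ use
$$\xi=F(\hat x^1,\dots,\hat x^{k-1},\cdot\,,x^{k+1},\dots,x^d),$$
which is independent of the $k$-th list. With probability at least $3/4$, one of the bilinear problems thus has value $\Omega((n_1\cdots n_{d-2})^{-1/2})\,v$. This proves the first statement.

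For the second, apply the algorithm to the super-symmetric $F$, and take the best of the $2^d$ points $x_\beta$ formed from the output. By the polarization identity, this point $\hat x$ satisfies
$$f(\hat x)-v(B^2_{\min})\ge2\,d!\,d^{-d}F(\hat x^1,\dots,\hat x^d).$$
For odd $d$ the points $x_\beta$ come in opposite pairs, so also $f(\hat x)\ge d!\,d^{-d}F(\hat x^1,\dots,\hat x^d)$. Both claims now follow from $|f|\le v$ on the feasible set. $\square$

We close with the limits of these results. The argument of Sect. 4 gives the exponent $1/2$ when $d=3$, so it does not improve the cubic case. We do not know whether $\gamma_d$ is tight for $(R)$. That program is too large for practical computation, and we report no numerical tests. Finally, the proof of Proposition 2 uses a global maximizer for $\nu(\rho)$, which we cannot compute efficiently. Whether a feasible solution with the ratio of Theorem 1 can be found in polynomial time remains open.
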